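\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Modified Armijo line search on Riemannian submanifolds\\ with a subpolynomial number of retractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified Armijo line search of Sato, Yamakawa, and Aihara saves retractions by testing step lengths in the ambient Euclidean space first. Their convergence theorem gives $\liminf_k\|\grad f(x_k)\|=0$ when $\nabla f$ is Lipschitz continuous. Under this assumption, known methods reach an $\eps$-stationary point with $O(\eps^{-2})$ retractions. We extend the line search so that the whole sequence of gradients tends to zero, $O(\eps^{-2})$ evaluations of $f$ and $\nabla f$ suffice, and the number of retractions is $O(\eps^{-\gamma})$ for every $\gamma>0$. For an analytic retraction on a $d$-dimensional manifold, this number is $O(\log^{d+1}(1/\eps))$. The method uses the retraction as a black box and needs neither problem constants nor additional smoothness of $f$. A variant that uses $q$ derivatives of the retraction needs $O(\eps^{-1-1/q})$ retractions, with no explicit dependence on the dimension. Lower bounds show that, for deterministic methods, neither the subpolynomial bound nor the dimension-free bound can be improved.
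\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization, Armijo line search, retraction, global convergence, worst-case complexity

\section{Introduction}
This paper is concerned with how often a retraction must be computed in order to minimize a function $f$ over a submanifold $\M$ of $\R^n$. A line search-based method moves from $x_k\in\M$ to $R_{x_k}(\alpha_kp_k)$, where $p_k$ is a tangent direction, $\alpha_k$ is a step length, and $R$ is a retraction~\cite{AMS}. Each evaluation of $R$ may involve a matrix decomposition, a nonlinear system, or a differential equation, and backtracking calls for one evaluation per trial step length.

Sato, Yamakawa, and Aihara~\cite{SYA} proposed testing the Armijo condition at $x_k+\alpha p_k$ first and retracting only if this test is passed. Their main theorem states that $\liminf_k\|\grad f(x_k)\|=0$ if $\nabla f$ is Lipschitz continuous, the iterates are bounded, and the operators defining $p_k$ are uniformly positive definite and bounded. They demonstrated the saving in retractions numerically. As for worst-case bounds, Boumal, Absil, and Cartis~\cite{BAC} showed that ordinary backtracking attains $\|\grad f(x)\|\le\eps$ with $O(\eps^{-2})$ retractions. The later method of Yagishita and Ito~\cite{YI} avoids backtracking but still retracts in every iteration. To our knowledge, $O(\eps^{-2})$ is the best available bound when $\nabla f$ is merely Lipschitz continuous and $\M$ is accessed through a retraction and tangent spaces. Landing methods~\cite{AP,GF} need no retraction, but they require defining equations for $\M$. For the related problem with a convex feasible set in high dimension, Hamaguchi, Marumo, and Takeda~\cite{HMT} recently proved that $\Omega(\eps^{-2})$ projections are necessary.

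Our starting point is that the exponent $2$ reflects the limited smoothness of $f$, whereas $R$ is infinitely differentiable. We therefore approximate $R$ and leave $f$ as it is. The approximation $R_x(v)\approx x+v$ of~\cite{SYA} is replaced with a polynomial, along which many Armijo steps are taken before one retraction checks the result. The polynomials are stored, and the search passes from one to another without retracting. Consequently, the search is interrupted only if the gradient has been halved, a new region of $\M$ has been reached, or the polynomials have proved too inaccurate. All three events are rare. The main theorem (Theorem~\ref{thm:main}) bounds the number of retractions, including those spent on constructing the polynomials, by $O(\eps^{-\gamma})$ for every $\gamma>0$. The bound becomes polylogarithmic for analytic retractions, such as the three used in~\cite{SYA}. The number of evaluations of $f$ and $\nabla f$ remains $O(\eps^{-2})$. The constants depend on $\dim\M$, and we prove that this is unavoidable for the retraction bounds.

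Several ingredients come from earlier work. Repeated steps in one tangent space appear in~\cite{CB,Lez}. Optimization with approximate charts of a manifold is studied in~\cite{SAS}, and with a stored atlas of such charts in~\cite{ROR}. Improving an interpolation model after a failed step is standard in derivative-free optimization~\cite{CSV}, and polynomial reconstruction of a highly smooth \emph{objective function} is used to find stationary points in~\cite{ZSS}. The exponent $1+1/q$ in our dimension-free variant is familiar from methods based on Taylor models~\cite{BGMST,CGT}; in~\cite{HMT}, it is attained together with $O(\eps^{-2})$ calls to a second oracle.

The paper proceeds as follows. Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} recalls the line search of~\cite{SYA} and presents its extension. Global convergence and the complexity bounds are proved in Section~\ref{sec:conv}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:end} contains concluding remarks.

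\section{Preliminaries}\label{sec:pre}
We first set up the problem and then collect the properties of retractions that are needed later.

\subsection{Notation and terminology}
The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces. Let $\M$ be a $C^\infty$ embedded submanifold of $\R^n$ of dimension $d\ge1$, with the induced metric. Each tangent space $T_x\M$ is regarded as a subspace of $\R^n$. We consider the problem
\begin{equation}\label{eq:prob}
\operatorname*{Minimize}_{x\in\M}\ f(x),
\end{equation}
where $f\colon\R^n\to\R$ is of class $C^1$. The Riemannian gradient $\grad f(x)$ is the orthogonal projection of $\nabla f(x)$ onto $T_x\M$. A point $x\in\M$ is \emph{$\eps$-stationary} if $\|\grad f(x)\|\le\eps$. The letters $c$ and $C$ denote positive constants that are independent of $\eps$ and may change from line to line.

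\subsection{Retractions on compact sets}
\begin{definition}[\cite{AMS}]
A retraction is a $C^\infty$ map $R\colon T\M\to\M$ whose restrictions $R_x\colon T_x\M\to\M$ satisfy $R_x(0)=x$ and $\D R_x(0)[v]=v$ for all $v\in T_x\M$. We call it analytic if both $\M$ and $R$ are real analytic.
\end{definition}

We differentiate $R_x$ as a map into $\R^n$. For a compact set $K\subset\M$, fix constants $\kappa_j\ge1$ such that
\[
\|\D^jR_z(v)\|\le\kappa_j\qquad(z\in K,\ \|v\|\le1,\ j\ge1).
\]
If $R$ is analytic, compactness allows us to take $\kappa_j\le C^jj!$.

\begin{lemma}\label{lem:geom}
Let $K\subset\M$ be compact. There exist $r_*\in(0,1/(2\kappa_2)]$ and $V>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $z\in K$, $x\in\M$, and $\|x-z\|\le r_*$, then $x=R_z(w)$ for some $w$ with $\|w\|\le2\|x-z\|$.
\item[(b)] For $t\in(0,1]$, a subset of $K$ with mutual distances at least $t$ has at most $Vt^{-d}$ elements.
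\end{enumerate}
\end{lemma}
\begin{proof}
The map $(z,w)\mapsto(z,R_z(w))$ is a local diffeomorphism at every $(z,0)$. Hence, the image of $\{(z,w)\in T\M:\|w\|<1/\kappa_2\}$ is a neighborhood of the diagonal of $\M\times\M$. Since $\M$ is embedded and $K$ is compact, it contains all $(z,x)\in K\times\M$ with $\|x-z\|\le r_*$ if $r_*$ is small. For the corresponding $w$, Taylor's theorem gives $\|x-z\|\ge\|w\|-\kappa_2\|w\|^2/2\ge\|w\|/2$. This proves (a). Property (b) holds because finitely many Lipschitz images of $[0,1]^d$ cover $K$.
\end{proof}

\section{Modified Armijo line search and further reduction of its cost}\label{sec:alg}
In this section, we recall the existing line search, introduce more accurate substitutes for the retraction, and state the proposed algorithm. The parameters $\beta,\tau\in(0,1)$ and $\bar\alpha>0$ are fixed throughout.

\subsection{Overview of the modified Armijo line search}
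Let $g_k\coloneqq\grad f(x_k)\ne0$. The method of~\cite{SYA} solves $H_k[p_k]=-g_k$, where $H_k$ is a self-adjoint positive definite operator on $T_{x_k}\M$. It takes as $\alpha_k$ the largest $\alpha\in\{\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\dots\}$ satisfying
\begin{equation}\label{eq:SYA}
f(x_k+\alpha p_k)\le f(x_k)+\tau\alpha\langle g_k,p_k\rangle
\quad\text{and}\quad
f(R_{x_k}(\alpha p_k))\le f(x_k)+\tau\alpha\langle g_k,p_k\rangle,
\end{equation}
and moves to $R_{x_k}(\alpha_kp_k)$. The second inequality is examined only when the first holds. Thus, retractions are saved at rejected step lengths, but every accepted step still costs one.

\subsection{Polynomial surrogates for the retraction}
For a \emph{level} $\ell\in\{1,2,\dots\}$ and a point $z\in\M$, we define a radius $r_\ell$ and a polynomial map $S_z^\ell\colon T_z\M\to\R^n$ in one of two ways.
\begin{description}
\item[(I) Interpolation.] Let $r_\ell\coloneqq1/(\ell\sqrt d)$ and $N\coloneqq2^\ell$. In orthonormal coordinates on $T_z\M$, let $S_z^\ell$ be the polynomial of degree at most $N$ in each variable that agrees with $R_z$ at the points
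\[
r_\ell\bigl(\cos(i_1\pi/N),\dots,\cos(i_d\pi/N)\bigr),\qquad 0\le i_1,\dots,i_d\le N.
\]
Its construction costs at most $(2^\ell+1)^d$ retractions.
\item[(T$_q$) Taylor expansion.] For a fixed integer $q\ge1$, let $r_\ell\coloneqq2^{-\ell}$, and let $S_z^\ell$ be the Taylor polynomial of $R_z$ of degree $q$ at $0$.
\end{description}
In both cases $S_z^\ell(0)=z$; in (I), this holds because $N$ is even. Choice (I) needs no information on $\M$ beyond that used in~\cite{SYA}. Choice (T$_1$) is $z+v$. For the normalization retraction on the sphere, (T$_2$) is $z+v-\|v\|^2z/2$.

Given a compact set $K\subset\M$, we measure the accuracy by
\[
E_\ell\coloneqq\sup\{\|\D S_z^\ell(v)-\D R_z(v)\| : z\in K,\ \|v\|\le r_\ell\}.
\]
Then $\|S_z^\ell(v)-R_z(v)\|\le E_\ell\|v\|$ for the same $z$ and $v$. The next estimates follow from classical arguments for Chebyshev interpolation~\cite{Tre}.

\begin{proposition}\label{prop:approx}
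For {\rm(T$_q$)}, we have $E_\ell\le\kappa_{q+1}2^{-q\ell}$. For {\rm(I)}, we have $E_\ell=O(2^{-s\ell})$ for every $s>0$, and $E_\ell\le C\exp(-c2^\ell)$ if $R$ is analytic. In all cases, there is $\kappa\ge\max\{\kappa_1,\kappa_2\}$ that bounds $\|\D S_z^\ell(v)\|$ and $\|\D^2S_z^\ell(v)\|$ for all $\ell$, $z\in K$, and $\|v\|\le r_\ell$.
\end{proposition}
\begin{proof}
For (T$_q$), apply Taylor's theorem and take $\kappa=\kappa_1+\dots+\kappa_{q+1}$.

For (I), expand $R_z(r_\ell t)-z=\sum_ac_aT_a(t)$ on $[-1,1]^d$, where $T_a$ is the product of the Chebyshev polynomials of degrees $a_1,\dots,a_d$. Write $|a|\coloneqq\max_ia_i$. The $c_a$ are the cosine coefficients of the periodic function obtained by substituting $t_i=\cos\vartheta_i$. Each derivative of this function is bounded uniformly in $z$ and $\ell$. Integration by parts gives $\|c_a\|=O((1+|a|)^{-s})$ for every $s$, uniformly in $z$ and $\ell$. If $\kappa_j\le C^jj!$, the periodic function has a uniformly bounded holomorphic extension to a strip of fixed width, so that $\|c_a\|\le Ce^{-c|a|}$.

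On the interpolation grid, $T_a$ coincides with some $T_{a'}$ with $a_i'\le\min\{a_i,N\}$, and $a'=a$ if $|a|\le N$. By Markov's inequality, the first and second partial derivatives of $T_a$ and $T_{a'}$ are bounded by $|a|^4$. Therefore,
\[
\|\D^jS_z^\ell(v)-\D^jR_z(v)\|\le Cr_\ell^{-2}\sum_{|a|>2^\ell}|a|^4\|c_a\|\qquad(j=1,2,\ \|v\|\le r_\ell).
\]
Since $r_\ell^{-2}=d\ell^2$, all the assertions follow.
\end{proof}

\subsection{Proposed algorithm}
When the level is clear, we write $S_z\coloneqq S_z^\ell$ and $m_z\coloneqq f\circ S_z$. The function $m_z$ is defined on the linear space $T_z\M$, and $\nabla m_z(v)=\D S_z(v)^\top\nabla f(S_z(v))$. Thus, we evaluate $\nabla f$, as well as $f$, outside $\M$.

Algorithm~\ref{alg:inner} applies the Euclidean Armijo line search to $m_z$ and records the sum of the guaranteed decreases in $\Gamma$. When $v$ becomes large, it tries to continue with the surrogate at another point of a finite set $Z\subset\M$. This \emph{switch} is allowed if half of the recorded decrease is retained. Once the surrogates are available, the only retraction is in the last line.

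\begin{algorithm}[ht]
\caption{Armijo line search on stored surrogates}\label{alg:inner}
\begin{algorithmic}[1]
\Require A finite set $Z\subset\M$, a point $y\in Z$, a level $\ell$, and $\eta>0$.
\State Set $r\coloneqq r_\ell$ and $(z,v,\Gamma)\coloneqq(y,0,0)$.
\While{$\|\nabla m_z(v)\|>\eta$}
\If{$\|v\|<r/2$} \Comment{Armijo step}
\State Set $g\coloneqq\nabla m_z(v)$, choose an operator $H$ on $T_z\M$, and solve $H[p]=-g$.
\State Find the largest $\alpha\in\{\bar\alpha,\beta\bar\alpha,\dots\}$ that passes, in this order, the tests
\Statex \hspace{6em}$\alpha\|p\|\le r/2$ \quad and \quad $m_z(v+\alpha p)\le m_z(v)+\tau\alpha\langle g,p\rangle$.
\State Set $v\gets v+\alpha p$ and $\Gamma\gets\Gamma-\tau\alpha\langle g,p\rangle$.
\Else \Comment{Switch}
\State Let $z'\in Z$ be nearest to $S_z(v)$. If $\|S_z(v)-z'\|>r/16$, break.\label{line:new}
\State Let $v'$ minimize $\|S_{z'}(w)-S_z(v)\|$ over $w\in T_{z'}\M$ with $\|w\|\le r/4$.\label{line:ls}
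\State If $m_{z'}(v')>f(y)-\Gamma/2$, break.\label{line:fail}
\State Set $(z,v)\gets(z',v')$.
\EndIf
\EndWhile
\State \Return $\hat x\coloneqq R_z(v)$ and $\Gamma$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} alternates one step of the method of~\cite{SYA} with one call to Algorithm~\ref{alg:inner}. It raises the level only after an iteration without progress. It stops if $g_k=0$, and it does not take $\eps$ as an input.

\begin{algorithm}[ht]
\caption{Class of optimization methods for Problem~\eqref{eq:prob} with few retractions}\label{alg:main}
\begin{algorithmic}[1]
\Require A point $x_0\in\M$ and one of the choices (I) and (T$_q$). Set $\ell\coloneqq1$ and $Z\coloneqq\emptyset$.
\For{$k=0,1,2,\dots$}
\State Solve $H_k[p_k]=-g_k$, find $\alpha_k$ by~\eqref{eq:SYA}, and set $y_k\coloneqq R_{x_k}(\alpha_kp_k)$. \Comment{Step 1}
\State Add $x_k$ and $y_k$ to $Z$, and store their surrogates of level $\ell$. \Comment{Step 2}
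\State Set $\eta_k\coloneqq\frac18\min_{j\le k}\|g_j\|$. Obtain $(\hat x_k,\Gamma_k)$ from Algorithm~\ref{alg:inner} with input $(Z,y_k,\ell,\eta_k)$.
\State If $f(\hat x_k)\le f(y_k)-\Gamma_k/4$, \emph{accept} $x_{k+1}\coloneqq\hat x_k$. Otherwise, set $x_{k+1}\coloneqq y_k$. \Comment{Step 3}
\State Call the iteration \emph{successful} if $\hat x_k$ is accepted and \Comment{Step 4}
\Statex \hspace{4em}(P1) $\|\grad f(\hat x_k)\|\le4\eta_k$ \quad or \quad (P2) $\dist(\hat x_k,Z)\ge r_\ell/32$.
\State If the iteration is not successful, set $\ell\gets\ell+1$ and $Z\gets\emptyset$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Global convergence and complexity of Algorithm~\ref{alg:main}}\label{sec:conv}
The analysis rests on the following conditions.

\begin{assumption}\label{ass}
~
\begin{description}
\item[{\rm(A1)}] The gradient $\nabla f$ is Lipschitz continuous on bounded subsets of $\R^n$.
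\item[{\rm(A2)}] The sequence $\{x_k\}$ lies in a compact subset of $\M$.
\item[{\rm(A3)}] There exist $0<\nu\le\rho$ such that all the operators $H_k$ and $H$ are self-adjoint with eigenvalues in $[\nu,\rho]$.
\end{description}
\end{assumption}

These correspond to the three assumptions of~\cite{SYA}, where $\nabla f$ is globally Lipschitz continuous. Condition (A2) holds if $\{x\in\M:f(x)\le f(x_0)\}$ is compact.

\begin{remark}
If $\M$ is closed in $\R^n$, then (A2) is the boundedness assumed in~\cite{SYA}. Otherwise, boundedness does not suffice, even for the theorem of~\cite{SYA}. Take $\M=(0,\infty)$, $R_x(p)=xe^{p/x}$, $f(x)=x$, and $H_k=1$. The iterates remain in $(0,x_0]$, but $g_k=1$ for all $k$.
\end{remark}

By (A3), every solution of $H[p]=-g$ satisfies
\begin{equation}\label{eq:dir}
\frac{\|g\|}{\rho}\le\|p\|\le\frac{\|g\|}{\nu},\qquad
-\langle g,p\rangle\ge\nu\|p\|^2\ge\frac{\nu}{\rho}\|g\|\|p\|,\qquad
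-\langle g,p\rangle\ge\frac{\|g\|^2}{\rho}.
\end{equation}
We put $\theta\coloneqq\tau\nu/\rho\in(0,1)$. We treat well-definedness, global convergence, and complexity in this order.

\subsection{Well-definedness of Algorithm~\ref{alg:main}}
Both inequalities in~\eqref{eq:SYA} hold for small $\alpha$, because their left-hand sides have the derivative $\langle g_k,p_k\rangle<0$ at $\alpha=0$. It remains to examine Step~2.

\begin{proposition}\label{prop:inner}
Suppose that {\rm(A3)} holds. Then Algorithm~\ref{alg:inner} terminates. Each Armijo step increases $\Gamma$ by at least $\theta\eta$ times its length $\alpha\|p\|$, and throughout the algorithm,
\begin{equation}\label{eq:inv}
\|v\|\le r,\qquad m_z(v)\le f(y)-\Gamma/2,\qquad \Gamma\ge\theta\eta\|v\|.
\end{equation}
\end{proposition}
\begin{proof}
The bound on the increase follows from~\eqref{eq:dir} and $\|g\|>\eta$. The relations~\eqref{eq:inv} hold initially. An Armijo step preserves them, since it decreases $m_z$ by at least the increase in $\Gamma$. A switch preserves them, since it reduces $\|v\|$ and has passed Line~\ref{line:fail}.

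The finitely many maps $\nabla m_z$, $z\in Z$, are uniformly continuous on the balls of radius $r$. Choose $t\in(0,r/2]$ such that they vary by at most $(1-\tau)\nu\eta/\rho$ over distances at most $t$. By the mean value theorem and~\eqref{eq:dir}, every $\alpha$ with $\alpha\|p\|\le t$ passes both tests. Hence, each Armijo step exists and has length at least $\min\{\bar\alpha\eta/\rho,\beta t\}$. The functions $m_z$ are bounded on these balls, so~\eqref{eq:inv} bounds $\Gamma$ and therefore the number of Armijo steps. Finally, every attempt to switch immediately follows an Armijo step.
\end{proof}

\subsection{Global convergence of Algorithm~\ref{alg:main}}
Global convergence does not require (A1). The following theorem adapts the argument of~\cite[Theorem~4.3.1]{AMS} to the two tests in~\eqref{eq:SYA}. It covers both Algorithm~\ref{alg:main} and the method of~\cite{SYA}, in which $x_{k+1}=y_k$.

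\begin{theorem}\label{thm:conv}
Suppose that {\rm(A3)} holds. Let $\{x_k\}\subset\M$ be an infinite sequence with $f(x_{k+1})\le f(y_k)$, where $y_k$ is obtained from $x_k$ by Step~{\rm1}. Then every accumulation point of $\{x_k\}$ in $\M$ is stationary. If {\rm(A2)} also holds, then $\lim_{k\to\infty}\|\grad f(x_k)\|=0$.
\end{theorem}
\begin{proof}
Suppose that a subsequence converges to $x^*\in\M$ with $\grad f(x^*)\ne0$. The nonincreasing sequence $\{f(x_k)\}$ then converges, and $\tau\alpha_k\|g_k\|^2/\rho\le f(x_k)-f(x_{k+1})\to0$. From now on, we restrict $k$ to the subsequence. Then $\alpha_k\to0$, and $\{p_k\}$ is bounded by~\eqref{eq:dir}.

For large $k$, the step length $\alpha_k/\beta$ violates one of the inequalities in~\eqref{eq:SYA}. Let $\sigma_k(t)$ be the corresponding curve, either $x_k+tp_k$ or $R_{x_k}(tp_k)$. The mean value theorem gives $t_k\in(0,\alpha_k/\beta)$ such that
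\[
\langle\nabla f(\sigma_k(t_k)),\sigma_k'(t_k)\rangle>\tau\langle g_k,p_k\rangle.
\]
For either curve, $\sigma_k(t_k)\to x^*$ and $\sigma_k'(t_k)-p_k\to0$. The left-hand side is thus $\langle g_k,p_k\rangle+o(1)$. It follows that $(1-\tau)\|g_k\|^2/\rho\le o(1)$, a contradiction. The last assertion follows from compactness and the continuity of $\grad f$.
\end{proof}

\subsection{Complexity of Algorithm~\ref{alg:main}}
Suppose that Assumption~\ref{ass} holds. The vectors $\alpha_kp_k$ are bounded, so there is a compact set $K\subset\M$ containing all $x_k$ and $y_k$. We use the constants of Lemma~\ref{lem:geom} and Proposition~\ref{prop:approx} for this $K$ and put $\Delta\coloneqq f(x_0)-\min_Kf$. Let $G\ge1$ and $L\ge1$ be a bound and a Lipschitz constant for $\nabla f$ on $\{x\in\R^n:\dist(x,K)\le\kappa\}$.

For $z\in K$ and $\|v\|\le r_\ell$, both $S_z(v)$ and $R_z(v)$ lie in the ball of radius $\kappa$ about $z$. Hence,
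\begin{equation}\label{eq:err}
|m_z(v)-f(R_z(v))|\le GE_\ell\|v\|,\qquad
\|\nabla m_z(v)-\nabla(f\circ R_z)(v)\|\le(G+\kappa L)E_\ell.
\end{equation}
Moreover, $L'\coloneqq\kappa^2L+\kappa G$ is a Lipschitz constant for $\nabla m_z$ on $\{\|v\|\le r_\ell\}$. It is also one for the gradients of $f\circ R_z$ and $f(z+\cdot)$ on $\{\|v\|\le1\}$.

The key lemma shows that, at a sufficiently high level, errors do not accumulate, however many switches occur.

\begin{lemma}\label{lem:success}
Suppose that Assumption~\ref{ass} holds. Iteration $k$ is successful if its level $\ell$ and $\eta=\eta_k$ satisfy
\begin{equation}\label{eq:acc}
r_\ell\le r_*,\qquad E_\ell\le\min\Bigl\{\frac1{32},\ \frac{\theta\eta}{16(G+\kappa L)}\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
We omit the indices $k$ and $\ell$. For the final pair $(z,v)$, relations~\eqref{eq:inv} and~\eqref{eq:err} give
\[
f(\hat x)\le m_z(v)+GE\|v\|\le f(y)-\frac\Gamma2+\frac{GE}{\theta\eta}\Gamma\le f(y)-\frac\Gamma4.
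\]
Thus, $\hat x$ is accepted.

Next, we show that the loop never ends at Line~\ref{line:fail}. Suppose that Line~\ref{line:ls} is reached. Then $\|R_z(v)-z'\|\le Er+r/16\le r/8$. By Lemma~\ref{lem:geom}(a), $R_z(v)=R_{z'}(w)$ for some $w$ with $\|w\|\le r/4$. The minimality of $v'$ yields
\[
\|S_{z'}(v')-S_z(v)\|\le\|S_{z'}(w)-R_{z'}(w)\|+\|R_z(v)-S_z(v)\|\le2Er.
\]
Both $S_{z'}(v')$ and $S_z(v)$ lie in the ball of radius $\kappa$ about $z'$, so
\begin{equation}\label{eq:loss}
m_{z'}(v')\le m_z(v)+2GEr\le m_z(v)+\theta\eta r/8.
\end{equation}
Let $\Gamma'$ be the value of $\Gamma$ just after the previous switch, or $0$ if there was none. At that time, the tangent vector had norm at most $r/4$, and the surrogate value was at most $f(y)-\Gamma'/2$. Now $\|v\|\ge r/2$, so the intervening Armijo steps have total length at least $r/4$. Hence, $\Gamma-\Gamma'\ge\theta\eta r/4$, and
\[
m_z(v)\le f(y)-\Gamma'/2-(\Gamma-\Gamma')\le f(y)-\Gamma/2-\theta\eta r/8.
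\]
Together with~\eqref{eq:loss}, this shows that the switch is performed.

Two exits remain. If the loop ends at Line~\ref{line:new}, then $\dist(\hat x,Z)>r/16-Er\ge r/32$, which gives (P2). Otherwise, $\|\nabla m_z(v)\|\le\eta$, and~\eqref{eq:err} gives $\|\nabla(f\circ R_z)(v)\|\le2\eta$. Since $\kappa_2r\le1/2$, the map $\D R_z(v)\colon T_z\M\to T_{\hat x}\M$ is an isomorphism whose singular values are at least $1/2$. Its adjoint maps $\grad f(\hat x)$ to $\nabla(f\circ R_z)(v)$. Therefore, $\|\grad f(\hat x)\|\le4\eta$, which is (P1).
\end{proof}

The second lemma controls the total work, including that of iterations whose results are discarded.

\begin{lemma}\label{lem:sum}
Suppose that Assumption~\ref{ass} holds. Then $\sum_k\Gamma_k\le4\Delta+4G\sum_{\ell\ge1}E_\ell<\infty$.
\end{lemma}
\begin{proof}
If $\hat x_k$ is accepted, then $\Gamma_k\le4(f(x_k)-f(x_{k+1}))$. These terms sum to at most $4\Delta$. If $\hat x_k$ is rejected at level $\ell$, then~\eqref{eq:inv} and~\eqref{eq:err} give
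\[
f(y_k)-\Gamma_k/4<f(\hat x_k)\le f(y_k)-\Gamma_k/2+GE_\ell,
\]
so that $\Gamma_k<4GE_\ell$. Each level has at most one rejection, and $\sum_\ell E_\ell<\infty$ by Proposition~\ref{prop:approx}.
\end{proof}

We are now ready for the main theorem. Let $k_\eps$ be the first index for which $x_k$ is $\eps$-stationary. Let $N_f(\eps)$ be the number of evaluations of $f$ and $\nabla f$ in the iterations $k<k_\eps$. Let $N_R(\eps)$ be the number of retractions in these iterations, including those used for interpolation.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Then Algorithm~\ref{alg:main} either stops at a stationary point or satisfies $\lim_{k\to\infty}\|\grad f(x_k)\|=0$. Moreover, $N_f(\eps)=O(\eps^{-2})$ as $\eps\to0$, and the following bounds hold.
\begin{enumerate}
\item[(i)] With {\rm(I)}, $N_R(\eps)=O(\eps^{-\gamma})$ for every $\gamma>0$.
\item[(ii)] With {\rm(I)} and an analytic retraction, $N_R(\eps)=O(\log^{d+1}(1/\eps))$.
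\item[(iii)] With {\rm(T$_q$)}, $N_R(\eps)=O(\eps^{-1-1/q})$ and $N_R(\eps)=O(\eps^{-d/q})$.
\end{enumerate}
With {\rm(T$_q$)}, the constants in $O(\eps^{-2})$ and $O(\eps^{-1-1/q})$ depend only on $q$, $\beta$, $\tau$, $\bar\alpha$, $\nu$, $\rho$, $L$, $G$, $\Delta$, $r_*$, and $\kappa_1,\dots,\kappa_{q+1}$. The other constants may also depend on $d$, $V$, $\gamma$, and the remaining $\kappa_j$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:conv} gives the first assertion, and hence $k_\eps<\infty$. In what follows, we consider only iterations $k<k_\eps$, for which $\eta_k>\eps/8$.

\emph{Levels.} Let $\ell_\eps$ be the smallest level satisfying~\eqref{eq:acc} with $\eta=\eps/8$. By Lemma~\ref{lem:success}, the level never exceeds $\ell_\eps$. Proposition~\ref{prop:approx} gives
\begin{equation}\label{eq:level}
2^{\ell_\eps}=
\begin{cases}
O(\eps^{-1/s})\ \text{for every }s>0&\text{in case (i)},\\
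O(\log(1/\eps))&\text{in case (ii)},\\
O(\eps^{-1/q})&\text{in case (iii)}.
\end{cases}
\end{equation}
In all cases, $\ell_\eps=O(\log(1/\eps))$ and $r_{\ell_\eps}\ge c\eps$.

\emph{Iterations.} Fewer than $\ell_\eps$ iterations are unsuccessful. A successful iteration with (P1) at least halves $\min_{j\le k}\|g_j\|$, so there are $O(\log(1/\eps))$ of them. Let $n_2$ be the number of successful iterations with (P2). We bound it in two ways.

First, the point $x_{k+1}$ produced by such an iteration enters $Z$ in the next iteration and stays there until the level changes. The points so produced at level $\ell$ therefore have mutual distances at least $r_\ell/32$. Lemma~\ref{lem:geom}(b) yields
\begin{equation}\label{eq:pack}
n_2\le V\sum_{\ell\le\ell_\eps}(32/r_\ell)^d.
\end{equation}
Second, the final pair $(z,v)$ of such an iteration satisfies $\kappa\|v\|\ge\|\hat x_k-z\|\ge r_\ell/32$, because $z\in Z$. By~\eqref{eq:inv}, $\Gamma_k\ge\theta\eps r_{\ell_\eps}/(256\kappa)$. Lemma~\ref{lem:sum} then yields
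\begin{equation}\label{eq:dec}
n_2\le C/(\eps r_{\ell_\eps}).
\end{equation}
With (I), inequality~\eqref{eq:pack} gives $k_\eps=O(\log(1/\eps)+\ell_\eps^{d+1})$. With (T$_q$), relations~\eqref{eq:level}--\eqref{eq:dec} give $k_\eps=O(\eps^{-d/q})$ and $k_\eps=O(\eps^{-1-1/q})$.

\emph{Retractions.} Put $\alpha_*\coloneqq2\nu(1-\tau)/L'$. For $\alpha\le\alpha_*$, it follows from~\eqref{eq:dir} that
\begin{equation}\label{eq:desc}
\alpha\langle g,p\rangle+L'\alpha^2\|p\|^2/2\le\tau\alpha\langle g,p\rangle.
\end{equation}
Since $\|p_k\|\le G/\nu$, the descent lemma shows that~\eqref{eq:SYA} holds whenever $\alpha\le\min\{\alpha_*,\nu/G\}$. Thus, Step~1 needs $O(1)$ retractions and evaluations. With (T$_q$), we obtain $N_R(\eps)=O(k_\eps)$, which proves (iii). With (I), each iteration also constructs two surrogates, so
\[
N_R(\eps)=O\bigl(2^{d\ell_\eps}(\log(1/\eps)+\ell_\eps^{d+1})\bigr).
\]
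Taking $s>d/\gamma$ in~\eqref{eq:level} proves (i). In the analytic case, $\ell_\eps=O(\log\log(1/\eps))$, and (ii) follows.

\emph{Evaluations.} By~\eqref{eq:desc}, a trial step length in Algorithm~\ref{alg:inner} passes both tests if $\alpha\le\alpha_*$ and $\alpha\|p\|\le r/2$. Trials with $\alpha\|p\|>r/2$ cost no evaluation. Hence, each Armijo step costs $O(1)$ evaluations and has $\alpha\ge\min\{\bar\alpha,\beta\alpha_*,\beta r/(2\|p\|)\}$. By~\eqref{eq:dir}, it increases $\Gamma$ by at least
\[
\min\Bigl\{\frac{\tau\min\{\bar\alpha,\beta\alpha_*\}}{\rho}\,\eta_k^2,\ \frac{\theta\beta}{2}\,\eta_kr_{\ell_\eps}\Bigr\}\ge c\eps^2.
\]
By Lemma~\ref{lem:sum}, there are $O(\eps^{-2})$ Armijo steps in total. There are at most as many attempts to switch, each costing $O(1)$ evaluations. All the other evaluations number $O(k_\eps)=O(\eps^{-2})$.

Finally, with (T$_q$), the quantities $d$ and $V$ enter only through~\eqref{eq:pack}, which is used only for the bound $O(\eps^{-d/q})$. This gives the stated dependence of the constants.
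\end{proof}

\begin{remark}\label{rem:cost}
Theorem~\ref{thm:main} counts calls to $f$, $\nabla f$, and $R$. It does not count arithmetic with the stored polynomials, including the least-squares problem in Line~\ref{line:ls}. A surrogate of type {\rm(I)} has $n(2^\ell+1)^d$ coefficients. This number is subpolynomial in $1/\eps$ but exponential in $d$, so {\rm(I)} is intended for expensive retractions on manifolds of low dimension. In high dimension, {\rm(T$_2$)} already reduces the exponent from $2$ to $3/2$.
\end{remark}

\section{Lower bounds on the number of retractions}\label{sec:lower}
In this section, we show that the bounds $O(\eps^{-\gamma})$ and $O(\eps^{-1-1/q})$ in Theorem~\ref{thm:main} are sharp.

\subsection{Methods and test manifolds}
A \emph{method of order $q$}, where $1\le q\le\infty$, is a deterministic procedure that knows $\eps$ and the whole function $f$ but learns about $\M$ only as follows. It starts with $x_0$. In each step, it chooses a point $x$ already obtained and a vector $v\in T_x\M$, and it obtains $R_x(v)$. With each point $x$ obtained, including $x_0$, it receives $T_x\M$ and $\D^jR_x(0)$ for $j\le q$. We count the retractions performed until an $\eps$-stationary point is obtained. With identity operators and deterministic choices, Algorithm~\ref{alg:main} has order $1$ for (I) and order $q$ for (T$_q$).

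For $\varphi\in C^\infty(\R^d)$, let $\M_\varphi\coloneqq\{(u,\varphi(u)):u\in\R^d\}$ and $x_0\coloneqq(0,\varphi(0))$. The tangent vectors at $x=(u,\varphi(u))$ are $v=(w,\langle\nabla\varphi(u),w\rangle)$ with $w\in\R^d$. We use the retraction $R_x(v)\coloneqq(u+w,\varphi(u+w))$. The information received at $x$ is then determined by the derivatives of $\varphi$ of orders $0,\dots,q$ at $u$.

If $\|\D^j\varphi\|\le C_j$ for $j\ge2$, where $C_j\ge1$, we can take $\kappa_1=1+C_2$ and $\kappa_j=C_j$. We can also take $r_*=1/(2C_2)$, because $\|w\|\le\|R_x(v)-x\|$ and $\|R_x(v)-x-v\|\le C_2\|w\|^2/2$. Finally, if $x$ is $\eps$-stationary, then $F(u)\coloneqq f(u,\varphi(u))$ satisfies
\begin{equation}\label{eq:graph}
|\langle\nabla F(u),w\rangle|\le\eps\bigl(\|w\|+|\langle\nabla\varphi(u),w\rangle|\bigr)\qquad(w\in\R^d).
\end{equation}

\subsection{Fixed dimension}
We use the following result of Hollender and Zampetakis~\cite[Theorem~3.2]{HZ}. Let $\mathcal F$ be the set of $C^1$ functions $\psi\colon\R^2\to[-1,1]$ such that $\psi$ and $\nabla\psi$ are $1$-Lipschitz. There is $c_0>0$ such that, for small $\xi>0$, a deterministic algorithm that finds a point with $\|\nabla\psi\|\le\xi$ for every $\psi\in\mathcal F$ makes at least $c_0/\xi$ queries to $(\psi,\nabla\psi)$ in the worst case.

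\begin{theorem}\label{thm:low1}
Let $b\colon(0,1]\to[1,\infty)$ satisfy $\sup_\eps\eps^\gamma b(\eps)<\infty$ for every $\gamma>0$, and let $f(u,t)\coloneqq t$ on $\R^2\times\R$. There exist constants $C_1,C_2,\dots$ with the following property. For every sufficiently small $\eps$ and every method of any order, there is $\varphi\in C^\infty(\R^2)$ such that
\[
\|\D^j\varphi\|\le C_j\quad(j\ge1),\qquad \{u:\varphi(u)\le\varphi(0)\}\subset\{u:\|u\|\le19\},
\]
and the method needs more than $b(\eps)$ retractions on $\M_\varphi$.
\end{theorem}
\begin{proof}
After adding $\log(1/\eps)$ to $b$, we may assume that $\xi\coloneqq c_0/(4b(\eps)+8)$ tends to $0$ with $\eps$. Fix a smooth $\chi\ge0$ with compact support in $(-1,1)^2$ whose integer translates sum to $1$. For $\psi\in\mathcal F$ and $h\in(0,1]$, define
\[
\tilde\psi(w)\coloneqq\sum_{a\in h\mathbb Z^2}\chi\Bigl(\frac{w-a}{h}\Bigr)\bigl(\psi(a)+\langle\nabla\psi(a),w-a\rangle\bigr).
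\]
Near any point, at most four terms are nonzero. On the support of each term, the affine function differs from $\psi$ by at most $h^2$, and its gradient differs from $\nabla\psi$ by at most $2h$. Hence, $\|\nabla\tilde\psi-\nabla\psi\|\le Ch$. We also have $|\tilde\psi|\le3$ and $\|\D^j\tilde\psi\|=O(h^{-j})$ for each $j$, uniformly in $\psi$. Choose $h=c\xi$ so that $\|\nabla\tilde\psi-\nabla\psi\|\le\xi/3$, and set
\[
\Psi(w)\coloneqq\tilde\psi(w)+\frac\xi3\sqrt{1+\|w\|^2},\qquad\varphi(u)\coloneqq6\eps\,\Psi(u/\xi).
\]
Then $\|\D^j\varphi\|=O(\eps\xi^{-2j})$ for each $j\ge1$. By the assumption on $b$, this is bounded independently of $\eps$. If $\varphi(u)\le\varphi(0)$, then $\|u\|/3\le6+\xi/3$, so $\|u\|\le19$.

If $(u,\varphi(u))$ is $\eps$-stationary and $\eps\le1/2$, then~\eqref{eq:graph} gives $\|\nabla\varphi(u)\|\le2\eps$. Thus, $\|\nabla\Psi(u/\xi)\|\le\xi/3$ and $\|\nabla\psi(u/\xi)\|\le\xi$. Four queries to $(\psi,\nabla\psi)$ determine $\varphi$ and all its derivatives at a point. If the method needed at most $b(\eps)$ retractions for every $\psi\in\mathcal F$, simulating it would find a $\xi$-stationary point of $\psi$ with at most $4b(\eps)+4<c_0/\xi$ queries. This is impossible.
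\end{proof}

On the class in Theorem~\ref{thm:low1}, the constants in Theorem~\ref{thm:main}(i) are uniform. Hence, no single subpolynomial function can replace the bound in (i), even for surfaces in $\R^3$ and a linear objective function. In particular, analyticity cannot be omitted from (ii).

\subsection{High dimension}
The next proof uses the zero-chain and resisting-oracle technique of~\cite{CDHS}. That a known convex constraint can cancel the benefit of higher-order smoothness for first-order methods was shown in~\cite{HMT}. The case $q=1$ below is a counterpart of that result for retractions.

\begin{theorem}\label{thm:low2}
Let $q\ge1$ be an integer. There exist positive constants $c,C,C_2,C_3,\dots$, depending only on $q$, with the following property. For every sufficiently small $\eps$, there are $d=O(\eps^{-10})$ and a convex $f\colon\R^{d+1}\to\R$ with $C$-Lipschitz gradient such that every method of order $q$ needs at least $c\eps^{-1-1/q}$ retractions on some $\M_\varphi$. Here, $\varphi$ is real analytic with $\|\D^j\varphi\|\le C_j$ for all $j\ge2$, the set $K=\{x\in\M_\varphi:f(x)\le f(x_0)\}$ is compact, and $\Delta+\max_K\|\nabla f\|\le C$.
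\end{theorem}
\begin{proof}
\emph{Construction.} Put $c_1\coloneqq4^{-q-1}/(q+2)$, $\lambda\coloneqq(q+1)2^q$, and $\Lambda\coloneqq4\lambda/c_1$. Define $\delta$ by $c_1\delta^q=2(2q+3)\eps$, and set
\[
T\coloneqq\lfloor\delta^{-q-1}\rfloor,\qquad\mu\coloneqq c_1\delta^{q-1},\qquad\zeta\coloneqq\delta^{3q},\qquad d\coloneqq T+\lceil T^2/\zeta^2\rceil.
\]
Then $T\ge c\eps^{-1-1/q}$ and $d=O(\eps^{-8-2/q})$. Let $\omega=\omega(u)$ be $u$ minus its projection onto $[0,\delta]^d$. Note that $\omega_ju_j\ge0$ for all $j$. Define
\[
f(u,t)\coloneqq\frac\Lambda2\|\omega(u)\|^2+\frac\mu2\|u\|^2-\delta^qu_1+t,\qquad
\Phi(s)\coloneqq-\sum_{i=2}^T\sin^q(s_{i-1})\sin(s_i)\quad(s\in\R^T).
\]
The function $f$ is convex, and $\nabla f=(\Lambda\omega+\mu u-\delta^qe_1,1)$ is $(\Lambda+1)$-Lipschitz.

Let $J\in\R^{T\times d}$ have as its rows distinct coordinate vectors $e_{j_1},\dots,e_{j_T}$ with $j_1=1$. For a matrix $A$ with $\|A-J\|\le\zeta$, put $\varphi(u)\coloneqq\Phi(Au)$ and $F_A(u)\coloneqq f(u,\Phi(Au))$. We choose $J$ and $A$ at the end.

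\emph{Bounds on the data.} For $j\ge2$, the quantity $|\D^j\Phi(s)[w,\dots,w]|$ is at most a constant depending on $j$ and $q$ times $\sum_i(w_{i-1}^2+w_i^2)^{j/2}\le(2\|w\|^2)^{j/2}$. Since $\|A\|\le2$, this gives the constants $C_j$. Next,
\[
|\sin(Au)_i|\le\delta+\min\{1,|\omega_{j_i}|\}+\min\{1,|((A-J)u)_i|\}.
\]
Young's inequality therefore yields
\[
|\varphi(u)|\le\sum_i|\sin(Au)_i|^{q+1}\le3^q\bigl(1+\|\omega\|^2+\zeta^2\|u\|^2\bigr).
\]
We also have $\delta^qu_1\le2+\|\omega\|^2$, $\Lambda/2\ge3^q+2$, and $3^q\zeta^2\le\mu/4$ for small $\delta$. Hence,
\[
F_A(u)\ge\|\omega\|^2+\mu\|u\|^2/4-3^q-2.
\]
Since $F_A(0)=0$ and $\mu\le1$, the assertions on $K$, $\Delta$, and $\nabla f$ follow.

\emph{Location of the stationary points.} We claim that $(Au)_T\ne0$ whenever $(u,\varphi(u))$ is $\eps$-stationary. From $\|\nabla\Phi\|_\infty\le q+1$ and $\zeta\sqrt T\le1$, we obtain $\|\nabla\varphi\|_\infty\le2(q+1)$ and $\|\nabla\varphi\|\le C\sqrt T$. Then~\eqref{eq:graph} gives $\|\nabla F_A(u)\|_\infty\le c_1\delta^q/2$ and $\|\nabla F_A(u)\|\le C\sqrt T$. Consequently, $\mu\|u\|\le\|\Lambda\omega+\mu u\|\le C\sqrt T$, and
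\begin{equation}\label{eq:pert}
\|Au-Ju\|+\|\nabla F_A(u)-\nabla F_J(u)\|\le C\zeta(\sqrt T+\|u\|)\le C\delta^{(3q+1)/2}\le C\delta^{q+1}.
\end{equation}
Thus, $\|\nabla F_J(u)\|_\infty\le c_1\delta^q$ for small $\delta$. With $s\coloneqq Ju$, this implies
\begin{equation}\label{eq:comp}
|\Lambda\omega_{j_i}+\mu s_i-P_i-Q_i|\le c_1\delta^q\qquad(1\le i\le T),
\end{equation}
where $P_1\coloneqq\delta^q$, $Q_T\coloneqq0$, and otherwise
\[
P_i\coloneqq\sin^q(s_{i-1})\cos(s_i),\qquad Q_i\coloneqq q\sin^{q-1}(s_i)\cos(s_i)\sin(s_{i+1}).
\]
Let $W\coloneqq\max_i|\omega_{j_i}|$. Since $\min\{1,\delta+W\}^q\le2^q(\delta^q+W)$, we have $|P_i|+|Q_i|\le\lambda(\delta^q+W)$. As $\omega_{j_i}s_i\ge0$, inequality~\eqref{eq:comp} gives $\Lambda W\le\lambda(\delta^q+W)+\delta^q$, and hence $W\le c_1\delta^q$. In particular, $-c_1\delta^q\le s_i\le2\delta\le1$ for all $i$.

Suppose that $s_i<\delta/2$ for some $i$, and take the first such index. Then $\omega_{j_i}\le0$, $\mu s_i\le c_1\delta^q$, and
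\[
P_i\ge(\delta/4)^q/2=2(q+2)c_1\delta^q.
\]
Moreover, $Q_i\ge-qc_1\delta^q$, because $Q_i$ can be negative only if one of its sine factors is negative. The expression inside the absolute value in~\eqref{eq:comp} is then at most $-(q+3)c_1\delta^q$, a contradiction. Hence, $s_T\ge\delta/2$, and the claim follows from~\eqref{eq:pert}.

\emph{Choice of $J$ and $A$.} Let $u^0=0,u^1,\dots$ be the $\R^d$-components of the points obtained by the method. If it stops early, we pad this list with zeros. The first row of $A$ is $a_1\coloneqq e_1$. Once $u^t$ is determined, where $1\le t<T$, let $\Pi_t$ be the orthogonal projector onto the span of $u^0,\dots,u^t$. Since $\sum_j\|\Pi_te_j\|^2\le T$, some unused index $j_{t+1}$ satisfies $\|\Pi_te_{j_{t+1}}\|^2\le T/(d-T)\le\zeta^2/T$. Take $a_{t+1}\coloneqq e_{j_{t+1}}-\Pi_te_{j_{t+1}}$ as the next row. Then $\|A-J\|\le\zeta$ and $\langle a_i,u^t\rangle=0$ for all $i>t$.

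It follows that the terms of $\Phi(Au)$ with $i\ge t+2$ vanish at $u^t$ together with their derivatives of order at most $q$. The information received at $u^t$ thus depends only on $a_1,\dots,a_{t+1}$, so the construction is consistent. Finally, $(Au^t)_T=0$ for all $t<T$. By the claim, at least $T$ retractions are needed.
\end{proof}

Theorem~\ref{thm:low2} matches the dimension-free bound in Theorem~\ref{thm:main}(iii). For $q=1$, it also shows that the constants in (i) cannot be made independent of $d$ and the packing constant $V$.

\section{Concluding remarks}\label{sec:end}
We strengthened the convergence theorem of~\cite{SYA} in two respects. The gradients converge to zero along the whole sequence for every $C^1$ objective function. For a locally Lipschitz continuous gradient, an extension of the line search reduces the number of retractions from $O(\eps^{-2})$ to $\eps^{-o(1)}$, and to a polylogarithmic number in the analytic case, while keeping $O(\eps^{-2})$ evaluations. These are worst-case results in exact arithmetic, and we have not performed numerical experiments. The best power of the logarithm in the analytic case and lower bounds for randomized methods are left open.

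\begin{thebibliography}{99}
\bibitem{AP} P.~Ablin and G.~Peyr\'e. Fast and accurate optimization on the orthogonal manifold without retraction. In \emph{AISTATS}, 2022.
\bibitem{AMS} P.-A.~Absil, R.~Mahony, and R.~Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{BGMST} E.~G.~Birgin, J.~L.~Gardenghi, J.~M.~Mart\'inez, S.~A.~Santos, and Ph.~L.~Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.
\bibitem{BAC} N.~Boumal, P.-A.~Absil, and C.~Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.}, 39, 2019.
\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CGT} C.~Cartis, N.~I.~M.~Gould, and Ph.~L.~Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802, 2020.
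\bibitem{CSV} A.~R.~Conn, K.~Scheinberg, and L.~N.~Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.
\bibitem{CB} C.~Criscitiello and N.~Boumal. Efficiently escaping saddle points on manifolds. In \emph{NeurIPS}, 2019.
\bibitem{GF} F.~Goyens and F.~Feppon. The Riemannian landing method: From projected gradient flows to SQP. arXiv:2603.24309, 2026.
\bibitem{HMT} H.~Hamaguchi, N.~Marumo, and A.~Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
\bibitem{HZ} A.~Hollender and M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157. Extended abstract in \emph{COLT}, 2023.
\bibitem{Lez} M.~Lezcano-Casado. Trivializations for gradient-based optimization on manifolds. In \emph{NeurIPS}, 2019.
\bibitem{ROR} R.~A.~Robinett, L.~Orecchia, and S.~J.~Riesenfeld. Manifold learning and optimization using tangent space proxies. arXiv:2501.12678, 2025.
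\bibitem{SYA} H.~Sato, Y.~Yamakawa, and K.~Aihara. Modified Armijo line search in optimization on Riemannian submanifolds with reduced computational cost. arXiv:2304.02197, 2023.
\bibitem{SAS} B.~Shustin, H.~Avron, and B.~Sober. Manifold free Riemannian optimization. arXiv:2209.03269, 2022.
\bibitem{Tre} L.~N.~Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{YI} S.~Yagishita and M.~Ito. Simple linesearch-free first-order methods for nonconvex optimization. arXiv:2509.14670, 2025.
\bibitem{ZSS} H.~Zhou, M.~Sugiyama, and T.~Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
\end{thebibliography}

\end{document}
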